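# POLICY EVALUATION STEPS IN THE ADAPTIVE CONTROL OF SCRAMBLING MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Non-stationary value iteration approximates the relative value function of an undiscounted Markov decision process while its parameters are being estimated. We ask how much policy evaluation may be mixed into it. Our models have countably many states, bounded rewards, continuous dependence on the parameter, a $\nu$-step scrambling property, and holding probabilities bounded away from one. An exact evaluation at every $h$-th stage preserves convergence in all such models if and only if $h\ge\nu+1$, however small their scrambling coefficients are. For $\nu=1$ we determine all evaluation schedules that converge in every such model. They include the value-oriented method of any fixed order, which can fail for $\nu=2$.

## 1. INTRODUCTION

If the parameter $\vartheta$ of an average reward process is unknown, one may estimate it and solve the optimality equation simultaneously. Hübner [8, 9] obtained optimal policies from consistent estimates $\vartheta_n$ and any functions $u_n$ converging in span to the true relative value function. In [9] he proved this convergence under $\nu$-step span contraction for two methods: complete solution for each $\vartheta_n$, and the non-stationary value iteration of [4]. The contraction holds under the scrambling type condition of [5], with $\nu$ steps and a coefficient $\varrho>0$.

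Two classical methods lie between these extremes. A maximizing decision rule may be applied several times (the value-oriented method, or modified policy iteration), or it may be evaluated exactly (Howard's policy iteration [7]). May such steps be inserted into non-stationary value iteration?

The contraction argument gives little here. Value iteration gains a factor $1-\varrho$ in $\nu$ steps, while the corresponding bound for an evaluation loses a factor $\nu/\varrho$. This calls for about $(\nu/\varrho)\log(\nu/\varrho)$ value iteration steps between evaluations. Lookahead conditions of this kind are used for discounted games in [13].

We show that, for scrambling models without absorbing or nearly absorbing actions, $\nu$ steps suffice for every $\varrho>0$, and $\nu-1$ do not. For $\nu=1$ it is necessary and sufficient that the depth of evaluation be bounded on a set of stages with bounded gaps. For a known parameter the convergence is geometric, at a rate independent of the size of the model.

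The closest earlier results known to us concern finite models. Van der Wal [12] proved convergence of the value-oriented method under strong aperiodicity. Murthy, Moharrami and Srikant [10] treat policy iteration with errors in irreducible models, with constants depending on the smallest stationary probability. Policy iteration needs only linearly many steps if the mean time to reach some fixed state is bounded by a constant [1], but exponentially many in general [3]. Dekker [2] showed that with compact action sets ties can prevent convergence of its relative values. We assume neither strong aperiodicity nor a state that is recurrent under all policies. (The further variants of value iteration in [8] are known to us only through their mention in [9].)

Our proof starts from the monotone lower bound for the gain used in [12]. If this bound stalls, the iterates increase, and at each stage some component stands still. Scrambling lets us join these short pauses into one long pause of a single component. This is impossible unless the bound is nearly the maximal gain.

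## 2. NOTATIONS AND ASSUMPTIONS

We use the model of [9], with countable state space $I$, non-empty action sets $A(i)$, set $K$ of state-action pairs, topological parameter space $\Theta$, transition probabilities $p^\vartheta_{ij}(a)$ and rewards $r^\vartheta_i(a)$. All functions on $I$ are bounded, $\|u\|$ is the supremum norm, and $\operatorname{sp}u:=\sup u-\inf u$. Put

$$\mathbf L^\vartheta u(i,a):=r_i^\vartheta(a)+\sum_j p^\vartheta_{ij}(a)u(j),\qquad \mathbf U^\vartheta u(i):=\sup_a\mathbf L^\vartheta u(i,a).$$

For a decision rule $f$ let $P_f^\vartheta$ be its transition matrix and $\mathbf L_f^\vartheta u(i):=\mathbf L^\vartheta u(i,f(i))$. The rule is an $\varepsilon$-maximizer of $\mathbf L^\vartheta u$ if $\mathbf L^\vartheta_fu\ge\mathbf U^\vartheta u-\varepsilon$.

Our assumptions are the following.

**(B)** (Boundedness): Each $r^\vartheta$ is bounded.

**(C)** (Continuity): If $\vartheta'\to\vartheta$, then

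$$\Delta r:=\sup_K|r_i^{\vartheta'}(a)-r_i^\vartheta(a)|\to0,\qquad \Delta p:=\sup_K\sum_j|p_{ij}^{\vartheta'}(a)-p_{ij}^\vartheta(a)|\to0 .$$

**(ST$_\nu$)** (Scrambling type condition): Each $\vartheta$ has a $\varrho^\vartheta\in(0,1)$ such that the $\nu$-step transition probabilities under any two sequences $\pi,\sigma$ of $\nu$ decision rules satisfy

$$\sum_l\min[p_{il}^\vartheta(\pi),p_{jl}^\vartheta(\sigma)]\ge\varrho^\vartheta\qquad(i\ne j).$$

**(NA)** (No absorption): For each $\vartheta$, either $p_{ii}^\vartheta(a)\le1-\varrho^\vartheta$ on $K$, or the inequality in (ST$_\nu$) also holds for $i=j$.

The first three are taken from [9], with $\nu$ now fixed. Since $\varrho^\vartheta$ may be decreased, the first alternative in (NA) only requires $\sup_K p^\vartheta_{ii}(a)<1$. The second is the form of the scrambling condition in [11], Sec. 8.5.

**Lemma 1** (cf. [5], Th. 5, and [9], Lemmas 1 and 2). Assume (B) and (ST$_\nu$). Fix $\vartheta$ and omit it.

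(a) $\operatorname{sp}(\mathbf Uu-\mathbf Uv)\le\operatorname{sp}(u-v)$ and $\operatorname{sp}(\mathbf U^\nu u-\mathbf U^\nu v)\le(1-\varrho)\operatorname{sp}(u-v)$.

(b) For fixed $i_0$, the equations $\mathbf Uw=w+k$, $w(i_0)=0$ have a unique bounded solution. The constant $k$ is the maximal gain, and $\inf(\mathbf Uu-u)\le k$ for all $u$.

(c) The same holds for each $\mathbf L_f$, with solution $(w_f,k_f)$. Moreover, $\operatorname{sp}(u-w_f)\le(\nu/\varrho)\operatorname{sp}(\mathbf L_fu-u)$.

The inequality in (b) follows from $u+n\inf(\mathbf Uu-u)\le\mathbf U^nu\le w+nk+\sup(u-w)$. That in (c) follows from $\operatorname{sp}(u-w_f)\le\operatorname{sp}(u-\mathbf L_f^\nu u)+(1-\varrho)\operatorname{sp}(u-w_f)$.

Write $(\mathbf L_f^\vartheta)^\infty u:=w_f^\vartheta$. Given *depths* $m_n\in\{1,2,\dots,\infty\}$, consider the iteration

$$g_n\text{ is an }\varepsilon_n\text{-maximizer of }\mathbf L^{\vartheta_n}u_n,\qquad u_{n+1}:=(\mathbf L_{g_n}^{\vartheta_n})^{m_n}u_n\quad(n\ge0).\tag{1}$$

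A step of depth 1 is *plain*, and a step of depth $\infty$ is an *evaluation*. The *$h$-periodic schedule* repeats $h-1$ plain steps followed by one evaluation. It is policy iteration with $h$-step lookahead.

**Definition.** The schedule $(m_n)$ is *admissible* for a model if $\operatorname{sp}(u_n-w^\vartheta)\to0$ for every $u_0$, all sequences $\vartheta_n\to\vartheta$ and $\varepsilon_n\to0$, and every choice of the $g_n$.

Suppose that (B), (C) and (ST$_\nu$) hold, that $\varepsilon_n\to0$, and that the estimates are strongly consistent under every policy. For an admissible schedule, the policy using $g_n$ at stage $n$ is then average reward optimal by [9], Th. 1.

Our main result is the following.

**Theorem 1.** Assume (B), (C), (ST$_\nu$), (NA). The schedule is admissible in each of these cases:

(a) All steps are plain steps or evaluations, and at least $\nu$ plain steps lie between any two evaluations.

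(b) $\nu=1$, and for some $M\in\mathbb N$ any $M$ consecutive stages include one with $m_n\le M$.

If moreover $\vartheta_n\equiv\vartheta$ and $\varepsilon_n\equiv0$, then

$$\operatorname{sp}(u_{n+j}-w^\vartheta)\le C\theta^j\operatorname{sp}(u_n-w^\vartheta)\qquad(n,j\ge0),\tag{2}$$

where $C$ and $\theta<1$ depend only on $\nu$, $\varrho^\vartheta$ and, in case (b), $M$.

**Corollary.** Let $K$ be finite and assume (ST$_\nu$) and (NA). Let the parameter be known, the maximizers exact, and the schedule $h$-periodic with $h\ge\nu+1$. There is a $J=J(\nu,\varrho)$ such that all rules are optimal from the $(J(|K|-|I|)+1)$-th evaluation on.

**Theorem 2.** In each of the following cases the schedule is not admissible for some model satisfying (B), (C) and the stated conditions. The failure occurs with exact and unique maximizers.

(a) The schedule is $h$-periodic with $h\le\nu$. The model is finite and satisfies (ST$_\nu$) and (NA).

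(b) There is no $M$ as in Theorem 1(b). The model satisfies (ST$_1$) and (NA).

(c) $m_n\ge2$ for all $n$. The model has six states and satisfies (ST$_2$) and (NA).

(d) The schedule is 2-periodic. The model has two states and satisfies (ST$_1$), but not (NA).

Parts (a) and (b) of the two theorems give the equivalences stated in the abstract. Parts (c) and (d) show that Theorem 1(b) does not extend to $\nu=2$ and that (NA) cannot be dropped.

## 3. PROOF OF THEOREM 1

We fix the true parameter and omit it. Put

$$\mathbf Qy(i):=\inf_a\sum_jp_{ij}(a)y(j),\qquad [y]_t:=\inf\mathbf Q^ty .$$

Thus $\mathbf Q^ty(i)$ is the infimum of $\mathrm E\,y(X_t)$ over all sequences of $t$ rules, where $(X_t)$ is the state process started at $i$. We shall use

$$[y]_t\le[y]_{t+1}=[\mathbf Qy]_t,\qquad \mathbf Uu-\mathbf Uv\ge\mathbf Q(u-v).$$

The first lemma says that two non-negative functions which can each be avoided have a common near-zero.

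**Lemma 2.** If $y,y'\ge0$, then $\inf(y+y')\le4\varrho^{-3}([y]_{2\nu}+[y']_\nu)$.

*Proof.* Let $b>[y]_{2\nu}$ and $b'>[y']_\nu$, and choose $i$ with $\mathbf Q^\nu y'(i)<b'$. Integrating $y+y'$ against the minimum of two $\nu$-step laws gives

$$\varrho\inf(y+y')\le\mathbf Q^\nu y(j)+b'\qquad(j\ne i).\tag{3}$$

Under the second alternative of (NA) this holds for all $j$, and the assertion follows.

Assume the first alternative and put $\eta:=\varrho^2/4$. Choose a starting state $j_0$ and $\nu$ rules with $\mathrm E\,\mathbf Q^\nu y(X_\nu)<b$. If $\mathrm P(X_\nu\ne i)\ge\eta$, some $j\ne i$ has $\mathbf Q^\nu y(j)\le b/\eta$, and (3) suffices. So let $\mathrm P(X_\nu\ne i)<\eta$. Then $\mathbf Q^\nu y(i)<2b$.

Suppose $j_0=i$. By (NA), $\mathrm P(X_{\nu-1}=i)<\eta/\varrho=\varrho/4$. Hence some $j\ne i$ has an action leading to $i$ with probability above $1-2\eta$. Start at $j$, take this action, and then use the first $\nu-1$ chosen rules. The resulting law has mass below $2\eta+\varrho/4$ at $i$. Its overlap with the law of $X_\nu$ is therefore below $3\eta+\varrho/4\le\varrho$, contradicting (ST$_\nu$).

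Thus $j_0\ne i$. By (ST$_\nu$), every $\nu$-step law from $i$ has mass at least $\varrho-\eta\ge\varrho/2$ at $i$. Hence $(\varrho/2)(y(i)+y'(i))\le2b+b'$. □

We measure progress by

$$\alpha(u):=\operatorname{sp}(u-w),\qquad c(u):=k-\inf(\mathbf Uu-u).$$

Since $\|(\mathbf Uu-u)-(\mathbf Uv-v)\|\le\operatorname{sp}(u-v)$, we have

$$0\le c(u)\le\alpha(u),\qquad |c(u)-c(v)|\le\operatorname{sp}(u-v),\qquad \operatorname{sp}(\mathbf Uu-u)\le2\alpha(u).$$

Call $u\to u'$ a *$\delta$-step of depth $m$* if $\operatorname{sp}(u'-\mathbf L_g^mu)\le\delta$ for some $\delta$-maximizer $g$ of $\mathbf Lu$. For this $g$, Lemma 1(c) gives

$$\operatorname{sp}(\mathbf L_g^tu-w_g)\le(1-\varrho)^{\lfloor t/\nu\rfloor}(\nu/\varrho)(2\alpha(u)+\delta).\tag{4}$$

**Lemma 3.** For each $\varepsilon>0$ there is a $t=t(\varepsilon,\nu,\varrho)$ such that every $\delta$-step satisfies

$$c(u')\le c(u)+2\delta,\qquad \alpha(u')\le\alpha(\mathbf Uu)+\varepsilon\alpha(u)+t(c(u)+\delta)+2\delta .$$

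*Proof.* Let $e:=\mathbf L_gu-u\ge k-c(u)-\delta$ and $v:=\mathbf L_g^mu$. The function $\mathbf L_gv-v$ equals $P_g^me$ for finite $m$ and $k_g$ for $m=\infty$. In both cases it is at least $\inf e$. Hence $c(v)\le c(u)+\delta$, and the first inequality follows.

For finite $m$,

$$\mathbf Uu-\delta+(m-1)(k-c(u)-\delta)\le\mathbf L_g^mu\le w+(m-1)k+\sup(\mathbf Uu-w).$$

So $\alpha(\mathbf L_g^mu)\le\alpha(\mathbf Uu)+m(c(u)+\delta)$, which settles $m\le t$. By (4), $t$ can be chosen so that $\operatorname{sp}(\mathbf L_g^mu-\mathbf L_g^tu)\le\varepsilon\alpha(u)+\delta$ for $t<m\le\infty$. This settles the other depths. □

A *$\delta$-run* is a sequence $u_0,\dots,u_N$ of $\delta$-steps whose depths are consecutive terms of a schedule as in Theorem 1. Write $\alpha_n:=\alpha(u_n)$, $c_n:=c(u_n)$ and $\bar\alpha:=\max_n\alpha_n$. In case (a) put $M:=1$.

**Lemma 4.** There are $R\ge1$ and $q<1$, depending only on $\nu$ and $\varrho$, such that every $\delta$-run satisfies

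$$\alpha_n\le R(q^n\alpha_0+c_0+N\delta).$$

*Proof.* Put $b:=c_0+N\delta$. By Lemma 3, $c_n\le2b$ and $\alpha_{n+1}\le(1+\varepsilon)\alpha_n+C_\varepsilon b$. In case (b) the factor $1+\varepsilon$ improves to $1-\varrho+\varepsilon$. In case (a) any $2\nu$ consecutive steps contain $\nu$ consecutive plain ones, across which $\alpha_{n+\nu}\le(1-\varrho)\alpha_n+2\nu\delta$.

For small $\varepsilon$, both cases give $\alpha_{n+2\nu}\le(1-\varrho/2)\alpha_n+C(\nu,\varrho)b$. Iterating proves the lemma. □

The next lemma is the main step: if $c_n$ hardly decreases, it is small compared with $\bar\alpha$.

**Lemma 5** (Long pause). Let $l\in\mathbb N$, and let $N\ge(2\nu+1)l$ in case (a) and $N\ge Ml+2$ in case (b). There is a $C=C(\nu,\varrho,M,N)$ such that every $\delta$-run $u_0,\dots,u_N$ satisfies

$$l\,c_0\le2\bar\alpha+C\gamma,\qquad\text{where }\gamma:=c_0-c_N+4N\delta .$$

*Proof.* By Lemma 3, $\gamma\ge2N\delta$ and $|c_n-c_0|\le\gamma$.

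In Steps 1 to 5 we assume that all finite depths are at most some $\bar M\ge M$. We write $y\lesssim y'$ if $y\le y'+C\gamma$ with $C$ depending only on $\nu,\varrho,\bar M,N$, and $y\approx y'$ if this holds in both directions. The inductions below have length bounded in terms of $N$ and $\bar M$, so their constants stay of this form. After adding constants, Lemma 2 gives

$$y,y'\gtrsim0,\quad [y]_{2\nu}\lesssim0,\quad [y']_\nu\lesssim0\quad\Longrightarrow\quad[y+y']_0\lesssim0 .\tag{5}$$

*Step 1: Normalization.* Let $g_n$ be the rule of step $n$, and put

$$\kappa:=k-c_0,\quad \mathbf T:=\mathbf U-\kappa,\quad \mathbf T_n:=\mathbf L_{g_n}-\kappa,\quad P_n:=P_{g_n},\quad e_n:=\mathbf Tu_n-u_n .$$

Then $\inf e_n=c_0-c_n\approx0$ and $\mathbf T_nu_n-u_n\approx e_n$. We may add constants successively to $u_1,\dots,u_N$. Write $d_n:=u_{n+1}-u_n$.

If $m_n<\infty$, choose the constant so that $u_{n+1}\approx\mathbf T_n^{m_n}u_n$. We have

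$$\mathbf T_n^{t+1}u_n-\mathbf T_n^tu_n\approx P_n^te_n\gtrsim0,\qquad e_{n+1}\gtrsim P_n^{m_n}e_n .\tag{6}$$

If $m_n=\infty$, choose it so that $\inf d_n=0$. Here $\mathbf T_nu_{n+1}-u_{n+1}\approx k_{g_n}-\kappa$, and $\inf e_n\lesssim k_{g_n}-\kappa\lesssim\inf e_{n+1}$. So $u_{n+1}\approx\mathbf T_nu_{n+1}$, that is, $d_n\approx e_n+P_nd_n$. Consequently

$$e_n\lesssim d_n,\qquad\mathbf Qd_n\lesssim d_n .\tag{7}$$

For every depth we obtain

$$u_n\lesssim\mathbf Tu_n\lesssim u_{n+1}.\tag{8}$$

In particular, $D(s,j):=u_{s+j}-u_s\gtrsim0$. Our aim is to find $s$ with $[D(s,l)]_0\lesssim0$.

*Step 2: Single steps.* For an evaluation, (7) and $\inf d_n=0$ give $[d_n]_{2\nu}\lesssim0$, and hence $[e_n]_{2\nu}\lesssim0$. For a finite depth and $t\ge1$, (6) gives

$$[e_n]_t\le[e_n]_{t-1+m_n}\lesssim[e_{n+1}]_{t-1}.$$

Induction on $t$, starting from $[e_n]_0\approx0$, yields

$$[e_n]_{2\nu}\lesssim0\qquad(n\le N-2\nu).\tag{9}$$

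For a plain step $d_n\approx e_n$, so (9) then holds for $d_n$ as well.

*Step 3: Case (a).* If step $s-1$ is plain and $j\ge1$, then by (8)

$$D(s,j)\gtrsim\mathbf Tu_{s+j-1}-\mathbf Tu_{s-1}\ge\mathbf QD(s-1,j).$$

Therefore

$$[D(s-1,j)]_{t+1}\lesssim[D(s,j)]_t .\tag{10}$$

Suppose that $[D(s,j)]_\nu\lesssim0$, where $2\nu+1\le s\le N-2\nu$. Let $p$ be the last evaluation among the steps $s-\nu-1,\dots,s-1$. If there is none, let $p:=s-1$. The steps strictly between $p$ and $s$ are plain, and so are the $\nu$ steps before $p$.

By (10), $[D(p+1,j)]_\nu\lesssim0$. Since $D(p,j+1)=d_p+D(p+1,j)$, Step 2 and (5) give $[D(p,j+1)]_0\lesssim0$. Applying (10) another $\nu$ times gives

$$[D(p-\nu,j+1)]_\nu\lesssim0 .$$

So $j$ has increased by one, while $s$ has decreased by at most $2\nu+1$. By Step 2 we can start with $s=N-2\nu$ and $j=1$. As $N\ge(2\nu+1)l$, we reach $j=l$.

*Step 4: Case (b).* Suppose that $[D(s+1,j)]_1\lesssim0$, where $j\ge0$ and $n:=s+1+j\le N-2$.

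First let $m_s<\infty$, and put $z_t:=\mathbf T_s^tu_s$ for $0\le t\le m_s$. By (6) and (8), $u_n-z_t\gtrsim0$. We show by downward induction that $[u_n-z_t]_1\lesssim0$. For $t=m_s$ this is the hypothesis. If it holds for some $t\ge1$, then (9) and (5) with $y=e_n$ give $[\mathbf Tu_n-z_t]_0\lesssim0$. Since

$$\mathbf Tu_n-z_t\ge\mathbf T_su_n-\mathbf T_sz_{t-1}\ge\mathbf Q(u_n-z_{t-1}),$$

it holds for $t-1$. At $t=0$ we obtain $[D(s,j+1)]_1\lesssim0$.

Now let $m_s=\infty$. Then (5) with $y=d_s$ gives $[D(s,j+1)]_0\lesssim0$. By (8),

$$D(s,j+1)\gtrsim\mathbf Tu_{s+j}-\mathbf Tu_s\ge\mathbf QD(s,j),$$

so $[D(s,j)]_1\lesssim0$.

Start from $D(N-2,0)=0$ and move back to $s=0$. Each finite depth increases $j$ by one, and an evaluation leaves it unchanged. As $N-2\ge Ml$, we reach $j=l$.

*Step 5: Conclusion for bounded finite depths.* In both cases $\inf D(s,l)\lesssim0$ for some $s$. On the other hand, (8) and $\mathbf Tw=w+c_0$ give

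$$u_{s+l}\gtrsim\mathbf T^lu_s\ge w+lc_0+\inf(u_s-w)\ge u_s+lc_0-\alpha_s .$$

Hence $lc_0\le\bar\alpha+C_{\bar M}\gamma$ for some $C_{\bar M}\ge1$. This completes case (a).

*Step 6: Arbitrary depths in case (b).* Put $M_0:=M$. Choose successively $M_{j+1}>M_j$ so large that

$$4NC_{M_j}\tau_j\le1,\qquad\text{where }\tau_j:=(2/\varrho)(1-\varrho)^{M_{j+1}} .$$

One of the $N+1$ intervals $(M_j,M_{j+1}]$, $0\le j\le N$, contains none of the $N$ depths. By (4), we may regard all steps of depth above $M_{j+1}$ as evaluations if we replace $\delta$ by $2\delta+\tau_j\bar\alpha$. The steps of depth at most $M$ keep their depths. Step 5 with $\bar M=M_j$ gives

$$lc_0\le\bar\alpha+C_{M_j}(\gamma+4N\delta+4N\tau_j\bar\alpha)\le2\bar\alpha+3C_{M_j}\gamma .$$

Take $C:=3\max_{j\le N}C_{M_j}$. □

*Proof of Theorem 1.* Choose $l\ge8R(R+2)$, and then $N$ as in Lemma 5 with $Rq^N\le\frac12$. Enlarge the constant $C$ of that lemma so that $\lambda:=C/(8R)\ge4$. For every $\delta$-run, Lemmas 4 and 5 give

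$$\alpha_N\le\tfrac12\alpha_0+Rc_0+RN\delta,\qquad \lambda c_N\le\tfrac14\alpha_0+\Big(\lambda+\tfrac14-\frac l{8R}\Big)c_0+(4\lambda+\tfrac14)N\delta .$$

Put $\Phi_n:=\alpha_n+\lambda c_n$, so that $\alpha_n\le\Phi_n\le(1+\lambda)\alpha_n$. Adding the two inequalities yields

$$\Phi_N\le\tfrac34\alpha_0+(\lambda-1)c_0+C'\delta\le(1-1/\lambda)\Phi_0+C'\delta .\tag{11}$$

For $\delta=0$ this proves (2), since Lemma 4 covers the stages between multiples of $N$.

Now let $\vartheta_n\to\vartheta$ and $\varepsilon_n\to0$. Fix a large $n$, write $g:=g_n$, and mark operators for $\vartheta_n$ by a prime. For every rule $f$,

$$\|\mathbf L_f'v-\mathbf L_fv\|\le\Delta r+\tfrac12\Delta p\operatorname{sp}v$$

(cf. [9], Lemma 5). So $g$ is an $(\varepsilon_n+2\Delta r+\Delta p\operatorname{sp}u_n)$-maximizer of $\mathbf Lu_n$. With $z_t:=(\mathbf L_g')^tu_n$ we have

$$z_t-\mathbf L_g^tu_n=\sum_{s<t}P_g^{t-1-s}(\mathbf L_g'z_s-\mathbf L_gz_s).$$

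The span of this sum is at most $(\nu/\varrho)(2\Delta r+\Delta p\max_{s<t}\operatorname{sp}z_s)$. By Lemma 1(c),

$$\operatorname{sp}\mathbf L_g^tu_n\le S:=\operatorname{sp}u_n+2(\nu/\varrho)\operatorname{sp}r .$$

Once $\nu\Delta p/\varrho\le\frac12$, induction gives

$$\operatorname{sp}(z_t-\mathbf L_g^tu_n)\le(2\nu/\varrho)(2\Delta r+S\Delta p)$$

for all finite $t$, and in the limit for $t=\infty$.

Thus step $n$ of (1) is an $\eta_n(1+\alpha_n)$-step of the true model, with $\eta_n\to0$. By Lemma 3, $1+\alpha_n$ eventually grows by at most a fixed factor per step. Hence $u_n,\dots,u_{n+N}$ is an $\eta_n'(1+\alpha_n)$-run with $\eta'_n\to0$, and (11) gives

$$\Phi_{n+N}\le(1-1/\lambda+C'\eta_n')\Phi_n+C'\eta_n' .$$

The factor is eventually below $1-1/(2\lambda)$, and the last term tends to zero. So $\Phi_n\to0$ by the disturbed contraction lemma ([9], Lemma 4). □

*Proof of the Corollary.* We combine (2) with the elimination argument of [14], [6] and [1]. Let $\Gamma_n:=\max(w+k-\mathbf L_{g_n}w)\ge0$. This quantity has at most $|K|-|I|$ possible positive values, and $g_n$ is optimal if it vanishes.

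Since $g_n$ is a maximizer, $\Gamma_n\le\alpha_n$. If step $n$ is an evaluation, Lemma 1(c) gives $\alpha_{n+1}\le(\nu/\varrho)\Gamma_n$. By (2) there is a $J=J(\nu,\varrho)$ with $\Gamma_{n+Jh}\le\Gamma_n/2$ for every evaluation $n$. After at most $|K|-|I|$ such reductions $\Gamma_n=0$. From then on $\alpha$ and $\Gamma$ vanish. □

## 4. PROOF OF THEOREM 2

It suffices to find a non-convergent iteration (1) for a fixed model, with $\varepsilon_n\to0$. Indeed, let $\Theta$ then consist of all bounded reward functions, with the supremum norm. Let $\vartheta_n$ lower the reward of every action not used by $g_n$ by $\varepsilon_n+1/(n+1)$. This makes $g_n$ the unique maximizer and leaves the iterates unchanged.

We first describe a model on the triangle $\mathbb Z_3$. At $x$, the action *back* earns $\frac12$ and leads to $x$ or $x-1$. The action *forward* earns $-\frac12$ and leads to $x$ or $x+1$. Each outcome has probability $\frac12$, so any two transition laws overlap by at least $\frac12$.

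Let $f_j$ choose forward at $j$ and back elsewhere. Define $v_j(j+t):=t$ for $t=0,1,2$. The values of $\mathbf Lv_j-v_j$ are:

| | $j$ | $j+1$ | $j+2$ |
|---|---|---|---|
| back | $3/2$ | $0$ | $0$ |
| forward | $0$ | $0$ | $-3/2$ |

Hence

$$\mathbf L_{f_j}v_j=v_j,\qquad f_{j+1}\text{ is a maximizer of }\mathbf Lv_j .\tag{12}$$

*Proof of (a).* We move $h$ copies of the triangle in turn. The state $(x_1,\dots,x_h)$ passes to $(x_2,\dots,x_h,x')$, where the actions, the reward and the law of $x'$ are those of the triangle at $x_1$. Here $w=0$ and $k=\frac12$. Coupling the last $h$ transitions proves (ST$_\nu$) with $\varrho=2^{-h}$, also for equal starting states.

Write $\langle y_1,\dots,y_h\rangle$ for the function $\sum_ty_t(x_t)$. A triangle rule $f$, applied to $x_1$, satisfies

$$\mathbf L_f\langle y_1,\dots,y_h\rangle=\langle\mathbf L_fy_h,y_1,\dots,y_{h-1}\rangle .$$

It is a maximizer whenever it is one for $y_h$ in the triangle.

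Starting from $\langle v_j,\dots,v_j\rangle$, the last component remains $v_j$ through $h-1$ plain steps. So $f_{j+1}$ may be chosen at all $h$ stages of the period. Its evaluation is $\langle v_{j+1},\dots,v_{j+1}\rangle$ up to a constant. Thus the span equals $2h$ after every period. □

This example also loses reward. Under $f_j$ the moved coordinate becomes $j+1$ with probability $\frac12$ from every state, and it is next moved by $f_{j+1}$. Hence the policy $(g_n)$ has average reward $0$ instead of $\frac12$.

*Proof of (b).* We build a model in which small errors slowly drive the iterates away from $w$. Add to $\mathbb Z_3$ the states $z$ and $y_j,y_j'$ $(j\in\mathbb Z)$. For $j\in\mathbb Z$ extend $v_j$ by

$$v_j(y_j):=2,\qquad v_j(y_{j-1})=v_j(y_{j+1})=v_j(y_j'):=1,$$

and by $0$ on all other new states. Note that $v_j=1$ wherever $v_{j-1}=2$.

Let $\mu_j$ give mass $\frac16$ to each of $j+1,j+2\in\mathbb Z_3$ and mass $\frac13$ to each of $y_j,y_j'$. Let $\mu_*$ give mass $\frac16$ to each point of $\mathbb Z_3$ and $\frac12$ to $z$. Any two of these laws overlap by at least $\frac16$. The expectations of $v_j$ are

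$$\mu_jv_j=\tfrac32,\qquad\mu_{j+1}v_j=\tfrac23,\qquad\mu_{j-1}v_j=\mu_*v_j=\tfrac12,\qquad\mu_tv_j\le\tfrac12\ \text{ for all other }t.\tag{13}$$

Choose $s_j\in[0,1]$ with $s_{j+1}-s_j\to0$ as $j\to\infty$, taking both values $0$ and $1$ for arbitrarily large $j$. In every state the actions are $*$ and all $t\in\mathbb Z$, with laws $\mu_*$ and $\mu_t$. Action $*$ earns $0$. Action $t$ earns $0$ where $v_t=2$, and $-s_{t+1}$ elsewhere. Then (ST$_1$) and (NA) hold with $\varrho=\frac16$, and $w=0$.

In this model let $f_j$ choose action $j$ where $v_j=2$, action $j-1$ where $v_{j-1}=2$ or $v_j=0$, and $*$ elsewhere. By (13),

$$\mathbf L_{f_j}(s_jv_j)=s_jv_j-s_j/2 .$$

Moreover, $f_{j+1}$ is a $\beta_j$-maximizer of $\mathbf L(s_jv_j)$, with $\beta_j\to0$ as $j\to\infty$:

- Where $v_j=2$, it attains the largest possible value $3s_j/2$.
- Where $v_{j+1}=2$, it attains $2s_j/3$, and all other actions give at most $s_j/2+o(1)$.
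- Elsewhere it attains $s_j/2+o(1)$, and no action gives more than $s_j/2+o(1)$.

Suppose that the schedule is admissible. Given any finite part of an iteration, continue it with $1/(n+1)$-maximizers. Then $\operatorname{sp}u_n\to0$. For $\varepsilon\in(0,1)$ choose $j<j'$ with $s_j=0$, $s_{j'}=1$, and $\beta_t\le\varepsilon$ for $t\ge j$.

The schedule contains arbitrarily long blocks of arbitrarily large depths, and hence contains them arbitrarily late. So there is a stage $n$ with $\operatorname{sp}u_n\le\varepsilon$ at which $j'-j$ consecutive steps with $5(5/6)^m\le\varepsilon$ begin.

Use $f_{j+1},\dots,f_{j'}$ in these steps instead. Each application of a rule reduces the span distance to its relative value function by the factor $5/6$. By induction this distance is at most $5$ at the start of each step, and

$$\operatorname{sp}(u_{n+t}-s_{j+t}v_{j+t})\le\varepsilon\qquad(0\le t\le j'-j).$$

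The rules used are therefore $2\varepsilon$-maximizers, and the last iterate has span at least $1$. Repeating the construction with $\varepsilon\to0$ gives a non-convergent iteration with $\varepsilon_n\to0$, a contradiction. □

*Proof of (c).* Take states $(x,s)$ with position $x\in\mathbb Z_3$ and mark $s\in\{0,1\}$.

- Forward earns $-\frac12$ and leads uniformly to the four states with position $x$ or $x+1$.
- Back at $(x,0)$ earns $1$ and leads uniformly to the two states with position $x-1$.
- Back at $(x,1)$ earns $\frac12$. It leads to each of these two states with probability $\frac14$, and otherwise to $(x,0)$.

Every action can lead to mark 1. Every action at mark 1 can lead to two of the three states with mark 0. So any two two-step laws overlap. As the model is finite, (ST$_2$) and (NA) hold.

Let the triangle's $f_j$ and $v_j$ depend on the position only. The table remains valid, except that back at $(j,0)$ gives $3$. So (12) holds. Under $f_{j+1}$, position $j$ has probability zero after two or more steps, and $v_j-v_{j+1}=1$ at the other positions. Hence $\mathbf L_{f_{j+1}}^mv_j$ equals $v_{j+1}$ up to a constant for $2\le m\le\infty$, and the iteration cycles. □

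*Proof of (d).* In state 0 one may stay, with reward 0, or move to state 1, with reward 1. State 1 earns 0 and leads to either state with probability $\frac12$. Then (ST$_1$) holds with $\varrho=\frac12$.

From $u_0=(0,0)$ the plain step gives $u_1=(1,0)$. Staying is a maximizer of $\mathbf Lu_1$, and its evaluation is $u_0$ again. □

**Remark.** Lemma 2 uses scrambling itself, so Theorem 1 is not claimed under span contraction alone. The constants in (2) are large for small $\varrho$, and we have not tried to optimize them. For $\nu\ge2$ the theorems decide the $h$-periodic schedules and those of constant depth, but do not classify all schedules.

## REFERENCES

[1] M. Akian and S. Gaubert: Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953 (2013).

[2] R. Dekker: Counter examples for compact action Markov decision chains with average reward criteria. Stochastic Models *3* (1987), 357–368.

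[3] J. Fearnley: Exponential lower bounds for policy iteration. arXiv:1003.3418 (2010).

[4] A. Federgruen and P. J. Schweitzer: Nonstationary Markov decision problems with converging parameters. J. Optim. Theory Appl. *34* (1981), 207–241.

[5] A. Federgruen, P. J. Schweitzer and H. C. Tijms: Contraction mappings underlying undiscounted Markov decision problems. J. Math. Anal. Appl. *65* (1978), 711–730.

[6] T. D. Hansen, P. B. Miltersen and U. Zwick: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM *60* (2013), Article 1.

[7] R. A. Howard: Dynamic Programming and Markov Processes. Technology Press and Wiley, New York 1960.

[8] G. Hübner: A unified approach to adaptive control of average reward Markov decision processes. OR Spektrum *10* (1988), 161–166.

[9] G. Hübner: Estimation and adaptive control of span-contracting Markov decision processes. Kybernetika *27* (1991), 66–71.

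[10] Y. Murthy, M. Moharrami and R. Srikant: Performance bounds for policy-based average reward reinforcement learning algorithms. arXiv:2302.01450 (2023).

[11] M. L. Puterman: Markov Decision Processes. Wiley, New York 1994.

[12] J. van der Wal: The method of value oriented successive approximations for the average reward Markov decision process. OR Spektrum *1* (1980), 233–242.

[13] A. Winnicki and R. Srikant: A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. Preprint, 2023.

[14] Y. Ye: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. *36* (2011), 593–603.
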